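\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{Heterogeneous Multi-Agent Assignment\\ without Joint Training or Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team must cover each of several disjoint zones for a prescribed fraction of the time. Existing state-augmented solutions train the agents jointly and then keep their multipliers close by gossip. We show that neither step is needed, even if the agents have different capabilities. We assume that each agent can reach and hold its own subset of the zones, and that a visitor detects an agent stationed in a zone with probability bounded away from zero. Each agent updates private multipliers from occasional visits and stays at the zone whose multiplier is largest. With suitably normalized step sizes, this rule almost surely meets every specification with thresholds below one that a centralized controller could meet. For independently moving agents that hold zones only intermittently, at rates they know, a second multiplier per zone gives exact feasibility and optimality relative to schedules with at most one agent per zone. In contrast, memoryless policies that are only agent-by-agent optimal guarantee exactly half of the capacity region in the worst case, and continuous independent policies satisfy the usual Lagrangian certificate only up to a sharp factor of three quarters.
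\end{abstract}

\section{Introduction}
Constrained Reinforcement Learning (CRL) describes a task by lower bounds on long-run average rewards. When the requirements conflict, there may be no weighting of the rewards whose maximizers are all feasible. State augmentation \cite{calvo} deals with this by giving the Lagrange multipliers to the policy as an input and updating them during execution, so that the agent alternates between the requirements.

Agorio \emph{et al.} \cite{agorio24,agorio} brought this idea to multi-agent assignment, where $N$ agents must cover $M$ zones for fractions $c_1,\dots,c_M$ of the time. A second agent in a zone adds nothing, so the Lagrangian couples the agents. They are therefore trained together, and during execution they gossip occupancy bits to keep their copies of the multipliers close. The main theorem of \cite{agorio} gives almost sure feasibility up to an error $\sqrt{\alpha M}$, where $\alpha$ is a contraction parameter. It requires a nearly optimal joint policy, values that are Lipschitz in the multipliers, agents that can serve every zone, $\|c\|_\infty<1$, $\|c\|_1\le N-1$, and links that are independent of the agents' positions. The experiments in \cite{agorio} depart from this model in two ways. The agents are retrained one at a time, and the links depend on position. At short communication ranges the constraints are violated.

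Later work keeps a coordination layer. In \cite{amaya1} the agents are trained separately and run consensus on the multiplier, but the rewards must be additive, which excludes coverage. In \cite{amaya2} pairwise couplings are handled by message passing, with structural and coordination errors in the guarantee. This leaves open how much coordination the dual method needs in an assignment problem.

We prove that it needs only the ability to tell whether a zone is taken. Each agent may have its own set of zones, unknown to the others, which it must be able to reach and hold. It keeps private multipliers and goes where its multiplier is largest, as it would if it were alone. The essential design choice is to give zone $m$ the dual step size $1/(1-c_m)$. The multipliers of all occupied zones then fall at the same speed, so only a vacant zone can overtake another. Theorem~\ref{thm:main} shows that, for disjoint zones and $\|c\|_\infty<1$, this rule is almost surely feasible whenever any controller is. There is no residual error and no spare agent, and the links may be confined to agents in the same zone.

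Two further results place this theorem in context. Theorem~\ref{thm:general} adds an objective and zones that cannot be held permanently, two extensions suggested in \cite{agorio}. For independently moving agents that know their own rates, it attains the exact optimum over schedules with at most one agent per zone. Propositions~\ref{prop:half} and~\ref{prop:cont} show that the approach of \cite{agorio} does not carry over to heterogeneous teams. Memoryless agent-by-agent optimal policies guarantee only a fraction $1/2$ of the capacity region, and continuous independent policies certify only a fraction $3/4$. Both constants are sharp.

Our analysis borrows from several sources. The invariant that the agents maintain is the approximate complementary slackness of auction algorithms \cite{bertsekas,dgs}, which have been used for scheduling in \cite{bayati,freund}. The closest of these works is \cite{freund}. There each agent observes its own queue, the servers select the highest bid, the auction runs in epochs, and a positive traffic slack is known. Here no agent observes any deficit, the zones are passive, and the slack may be zero. Sensing vacancies is also the basis of adaptive CSMA \cite{jiang}. In multi-player bandits, collisions are used to encode messages \cite{boursier}, and such a protocol could perhaps be built here too. Our result is that the dual iteration works without one. The proofs also use a subset invariant in the style of \cite{akk} and the drift-plus-penalty method \cite{neely}.

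Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:alg} discusses training and presents the algorithm. Section~\ref{sec:feas} states and proves the main result, Section~\ref{sec:ext} treats the extension, and Section~\ref{sec:conc} concludes. Supporting proofs are in the Appendix.

\section{Problem Formulation}\label{sec:problem}
At time $t=1,2,\dots$, agent $n\in\{1,\dots,N\}$ has state $S^n_t\in\mathcal S$. The zones $\mathcal S_1,\dots,\mathcal S_M\subset\mathcal S$ are pairwise disjoint, and the reward of zone $m$ is
\begin{equation}
r_m(S_t)=\max_{n}\ \mathds 1[S^n_t\in\mathcal S_m].
\end{equation}
Given thresholds $c\in[0,1]^M$, a controller is \emph{feasible} if
\begin{equation}\label{eq:feas}
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T r(S_t)\ge c\quad\text{a.s.},
\end{equation}
where the inequality holds in each coordinate.

Agent $n$ can enter only the zones in a nonempty set $Z_n$, and each zone belongs to some $Z_n$. For a set $U$ of zones, let $\Gamma(U)=\{n:Z_n\cap U\ne\emptyset\}$ and $c(U)=\sum_{m\in U}c_m$. The \emph{capacity region} is
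\begin{equation}\label{eq:cap}
\mathcal C=\{c\in[0,1]^M:\ c(U)\le|\Gamma(U)|\text{ for all }U\}.
\end{equation}
At most $|\Gamma(U)|$ zones of $U$ are covered at any time. Hence no controller, centralized or not, is feasible for $c\notin\mathcal C$. If every agent can enter every zone, as in \cite{agorio}, the conditions in \eqref{eq:cap} reduce to $\|c\|_1\le N$.

An \emph{assignment} $a$ gives each agent a zone $a_n\in Z_n$, or leaves it idle ($a_n=0$). Let $x(a)\in\{0,1\}^M$ indicate the assigned zones. By Hall's theorem and the integrality of the bipartite matching polytope \cite{schrijver}, $\mathcal C$ is the convex hull of the vectors $x(a)$.

\begin{example}\label{ex}
Let $Z_1=\{1,2\}$, $Z_2=\{2,3\}$ and $c=(0.9,0.9,0.2)$. This specification is on the boundary of $\mathcal C$, and the agents must take turns in zone $2$ without overlapping. For the multipliers $\lambda=(2,3,1)$, the assignment $a=(2,3)$ has value $\lambda^\top x(a)=4$. Neither agent can improve this value alone, although $a=(1,2)$ has value $5$.
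\end{example}

\section{Offline Training and Online Execution}\label{sec:alg}
\subsection{Offline Training}
The only skill that we require can be learned by each agent alone.

\begin{assumption}[Reach and hold]\label{as:reach}
There is $D<\infty$ such that, for every $m\in Z_n$, agent $n$ has a local policy $\pi^n_m$ that enters $\mathcal S_m$ within expected time $D$ and then stays there. This holds after any history and whatever the other agents do.
\end{assumption}

Before using these policies, we examine what joint training can provide for a heterogeneous team. Suppose that moves are instantaneous and that all agents know the exact multipliers
\begin{equation}\label{eq:ideal}
\lambda_{k+1}=\big[\lambda_k+c-x(a(\lambda_k))\big]_+ .
\end{equation}
Call the map $\lambda\mapsto a(\lambda)$ \emph{agent-by-agent optimal} if, for every $\lambda$, no single agent can increase $\lambda^\top x(a(\lambda))$ by changing its assignment. Retraining one agent at a time cannot improve such a policy.

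\begin{proposition}\label{prop:half}
Under \eqref{eq:ideal}, every agent-by-agent optimal policy is feasible for all $c\in\frac12\mathcal C$. For each $\kappa>1/2$ there are a team, such a policy, a vector $c\in\kappa\mathcal C$ and an initial condition for which every constraint is violated.
\end{proposition}
\begin{proof} See Appendix~\ref{app:half}. \end{proof}

Better training does not close the gap if the policy must be continuous. Suppose that agent $n$ is in zone $m\in Z_n$ with probability $z_{nm}(\lambda)$, independently of the other agents. Then zone $m$ is covered with probability $\Phi_m(z)=1-\prod_n(1-z_{nm})$. Say that this policy \emph{certifies} $\kappa$ if
\begin{equation}\label{eq:cert}
\lambda^\top\big(\Phi(z(\lambda))-c\big)\ge0
\end{equation}
for all $c\in\kappa\mathcal C$ and all $\lambda$ in the probability simplex. An inequality of this form is the key step of the proof in \cite{agorio}.

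\begin{proposition}\label{prop:cont}
For every team and every $\kappa<3/4$, some continuous policy $z(\cdot)$ certifies $\kappa$. For every $N$ there is a team of $N$ agents for which no continuous policy certifies any $\kappa>\frac34(1+\frac1N)$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:cont}. \end{proof}

Proposition~\ref{prop:cont} limits the certificate \eqref{eq:cert}. It does not say that every continuous policy fails in closed loop.

\subsection{Online Execution}
At time $t$, agent $n$ has a \emph{home} $a_n(t)\in Z_n$, and we write $x(t)=x(a(t))$. Most of the time the agent is \emph{stationed}: it runs the policy for its home and emits a beacon for that zone. Occasionally it \emph{probes} a zone $m$: it runs $\pi^n_m$, emits nothing and listens. A probe registers only beacons for $m$ that were emitted while the probe was in progress.

\begin{assumption}[Contact]\label{as:contact}
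There are $w\in\mathbb N$ and $p>0$ with the following property. If, during $w$ consecutive steps, one agent probes $m$ and another is stationed at $m$, then the first registers a beacon with probability at least $p$. This holds after any history and whatever the remaining agents do.
\end{assumption}

Suppose that two agents in the same zone are linked with conditional probability at least $p_0$ at each step. By Markov's inequality, Assumption~\ref{as:contact} then holds with $w=\lceil4D\rceil+1$ and $p=p_0/2$, even if there are no other links. This covers the line-of-sight network of \cite[Sec.~V]{agorio} at every range. The assumption also holds for the Bernoulli graph of \cite{agorio}, with $w=N$, if beacons are relayed by the gossip rule of that paper.

The probes are scheduled by private coins. Set
\begin{equation}
\ell_t=\lceil\log^2(t+2)\rceil,\qquad \rho_t=\frac1{\ell_t\sqrt t}.
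\end{equation}
At step $t$, agent $n$ draws $\xi^n_m(t)\sim\text{Bernoulli}(\rho_t)$ for each $m\in Z_n$, independently of all other randomness. If it is not already probing and some coin succeeds, it probes one such zone during steps $t,\dots,t+\ell_t-1$. The probe reports \emph{vacant} if the zone is not the agent's home and no beacon is registered. Otherwise it reports \emph{occupied}. Algorithm~\ref{alg} uses these reports.

\begin{algorithm}[t]
\caption{Execution for agent $n$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\lambda^n_m=0$ for $m\in Z_n$ and choose any home $a_n\in Z_n$.
\FOR{$t=1,2,\dots$}
\STATE Probe or remain stationed, as the coins prescribe.
\STATE $\lambda^n_m\leftarrow\lambda^n_m-1$ for all $m\in Z_n$.
\IF{a probe of $m$ begun at $s$ ends and reports vacant}
\STATE $\lambda^n_m\leftarrow\lambda^n_m+1/\big((1-c_m)\rho_s\big)$.
\STATE If $\lambda^n_m>\lambda^n_{a_n}$, set $a_n\leftarrow m$.
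\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

An agent needs only the step counter, its own set $Z_n$ and the thresholds of those zones. It has no identifier and does not know $N$, $D$, $w$ or $p$. With $\omega_m=1-c_m$, its multiplier $\lambda^n_m(t)$ at the start of step $t$ is an importance-sampling estimate of
\begin{equation}\label{eq:lam}
\lambda_m(t)=\frac1{\omega_m}\sum_{s<t}\big(c_m-x_m(s)\big).
\end{equation}
This is the dual iteration with step size $1/\omega_m$, without projection or contraction.

The next proposition controls the estimation error. Let $e_t=t^{3/4}\log^2(t+2)$, and let $P^n_m(t)$ be the set of starting times of the probes of $m$ that agent $n$ completes before step $t$. From now on, constants in $O(\cdot)$ may depend on the problem and on the sample path, but not on time.

\begin{proposition}\label{prop:probe}
Let Assumption~\ref{as:contact} hold, and suppose that agents change home only at the end of their own probes. Almost surely there is a finite $t_0$, with no probe running across it, from which on the following hold.
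\begin{enumerate}
\item[(i)] Every successful coin starts a probe, no two probes overlap, and a probe of $m$ begun at $s$ reports vacant if and only if $x_m(s)=0$.
\item[(ii)] Every agent completes a probe in each interval $[t-t^{2/3},t)$.
\end{enumerate}
Moreover, let $b\ge0$ and let $g(s)\in[0,s^b]$ be determined before the coins of step $s$. Then almost surely, for $m\in Z_n$,
\begin{equation}\label{eq:est}
\sum_{s\in P^n_m(t)}\frac{g(s)}{\rho_s}=\sum_{s<t}g(s)+O(t^be_t).
\end{equation}
\end{proposition}
\begin{proof} See Appendix~\ref{app:probe}. \end{proof}

\begin{remark}
The contraction in \cite{agorio} serves to keep the error between the copies of the multipliers bounded. Here the copies are never reconciled, and the bound on their error grows like $e_t$. This is enough, because a time average is unaffected by a cumulative deficit of order $o(t)$.
\end{remark}

\section{Feasibility Analysis}\label{sec:feas}
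\subsection{Main Result}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:reach} and~\ref{as:contact} hold, let $\|c\|_\infty<1$, and let every agent run Algorithm~\ref{alg}. The following hold with probability one.
\begin{enumerate}
\item[(a)] If $c\in\mathcal C$, then for every zone $m$,
\begin{equation}\label{eq:rate}
\frac1T\sum_{t=1}^Tr_m(S_t)\ge c_m-O\big(T^{-1/4}\log^2T\big).
\end{equation}
Thus \eqref{eq:feas} holds whenever it holds for some controller.
\item[(b)] Whether or not $c\in\mathcal C$, the average reward converges to
\begin{equation}\label{eq:ystar}
y^\star=\arg\min_{y\in\mathcal C}\sum_m\frac{(1-y_m)^2}{1-c_m}.
\end{equation}
This point also minimizes $\max_m(1-y_m)/(1-c_m)$ over $\mathcal C$.
\end{enumerate}
\end{theorem}
\begin{proof} See Section~\ref{sec:proof}. \end{proof}

Part (a) includes specifications that leave no spare capacity, such as Example~\ref{ex}. It also includes the instances used to prove Propositions~\ref{prop:half} and~\ref{prop:cont}. Part (b) describes what happens under overload. The ratio $(1-y_m)/(1-c_m)$ compares the time that zone $m$ is uncovered with the time allowed, and the team makes the worst ratio as small as possible. Quadratic minimizers such as \eqref{eq:ystar} are familiar from the theory of lexicographically optimal bases \cite{fujishige}.

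\subsection{Proof of Theorem~\ref{thm:main} and Supporting Results}\label{sec:proof}
Write $\gamma=\min_m\omega_m>0$, and define
\begin{equation}\label{eq:u}
u_m(t)=\lambda_m(t)+t-1=\frac1{\omega_m}\sum_{s<t}\big(1-x_m(s)\big).
\end{equation}
Then $u_m(t)\ge\max\{0,\lambda_m(t)\}$, and $u_m$ is constant while $m$ is someone's home.

The first lemma says that every agent is at a nearly best zone among \emph{all} of its zones, including those held by others. This rules out local optima like the one in Example~\ref{ex}.

\begin{lemma}\label{lem:slack}
Almost surely there is $C<\infty$ such that, for every $t$ and with $h=Ce_t$,
\begin{align}
&\lambda_m(t)\le\lambda_{a_n(t)}(t)+h &&\text{for all $n$ and $m\in Z_n$},\label{eq:s1}\\
&u_m(t)\le h &&\text{if two agents have home $m$}.\label{eq:s2}
\end{align}
\end{lemma}
\begin{proof}
The home of agent $n$ always maximizes $\lambda^n_m$ over $Z_n$. Indeed, line 4 preserves the order of its multipliers, and line 7 restores the property after the single increase in line 6. Only finitely many reports are wrong, so \eqref{eq:est} with $g=1-x_m$ gives $|\lambda^n_m(t)-\lambda_m(t)|=O(e_t)$. This proves \eqref{eq:s1}.

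By Proposition~\ref{prop:probe}(i), after $t_0$ the agents change home one at a time, and only to zones that are nobody's home. If two agents share a home $m$ at a time $t\ge t_0$, then both have had it since $t_0$. Hence $u_m(t)=u_m(t_0)\le t_0/\gamma$. The bound $u_m(t)\le t_0/\gamma$ also holds for $t<t_0$, which proves \eqref{eq:s2}.
\end{proof}

The second lemma is deterministic. It turns this slackness into a bound on the deficits, and it needs no margin in \eqref{eq:cap}.

\begin{lemma}\label{lem:deficit}
Let $c\in\mathcal C$, and suppose that \eqref{eq:s1} and \eqref{eq:s2} hold for all $t\le T$ with the same $h\ge0$. Then, for every $m$,
\begin{equation}\label{eq:def}
\sum_{t=1}^T\big(c_m-x_m(t)\big)\le\frac{M+1}{\gamma}\Big(h+\frac3\gamma\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $G=h+3/\gamma$ and $\phi(v)=\frac G\gamma\big((M+1)v-v^2/2\big)$. We claim that, for every set $U$ of zones and every $t\le T+1$,
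\begin{equation}\label{eq:inv}
\sum_{m\in U}\omega_m\lambda_m(t)-\phi(\omega(U))\le0 .
\end{equation}
This holds at $t=1$, since $\lambda(1)=0$ and $\phi\ge0$ on $[0,M]$. Suppose that it first fails at time $t+1$, and choose $U$ to maximize the left side at that time. Put $B=\frac G\gamma(M+1-\omega(U))\ge G$.

Removing a zone from $U$, or adding one, does not increase the left side. Evaluating the corresponding differences of $\phi$ gives
\begin{align*}
\lambda_m(t+1)&\ge B+\frac{G\omega_m}{2\gamma}\ge B+\frac G2, && m\in U,\\
\lambda_m(t+1)&\le B-\frac{G\omega_m}{2\gamma}\le B-\frac G2, && m\notin U.
\end{align*}
A multiplier changes by at most $1/\gamma$ in one step. So at time $t$, each multiplier in $U$ exceeds $h$, and it exceeds each multiplier outside $U$ by at least $G-2/\gamma>h$.

By \eqref{eq:s1}, every agent of $\Gamma(U)$ has its home in $U$ at time $t$. By \eqref{eq:s2}, these homes are distinct. Therefore
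\[
\sum_{m\in U}\omega_m\big(\lambda_m(t+1)-\lambda_m(t)\big)=c(U)-|\Gamma(U)|\le0 .
\]
Thus \eqref{eq:inv} already failed at time $t$, a contradiction. Taking $U=\{m\}$ and $t=T+1$ in \eqref{eq:inv} gives \eqref{eq:def}, because $\phi(\omega_m)\le(M+1)G/\gamma$.
\end{proof}

It remains to compare the homes with the actual positions.

\begin{lemma}\label{lem:travel}
Almost surely, $\sum_{t\le T}\|r(S_t)-x(t)\|_1=O(T^{3/4})$.
\end{lemma}
\begin{proof}
We have $r(S_t)=x(t)$ whenever every agent is inside its home zone. Apart from an initial trip of finite length, an agent is outside only during a probe or the trip that follows it. Let $L_t$ count such steps for the probes begun at $t$. By Assumption~\ref{as:reach},
\[
\mathbb E L_t\le NM\rho_t(\ell_t+D)=O(t^{-1/2}).
\]
Hence $\sum_tL_t/t^{3/4}<\infty$ almost surely, and Kronecker's lemma completes the proof.
\end{proof}

We can now prove the theorem. For (a), apply Lemma~\ref{lem:deficit} with $h=Ce_T$, which Lemma~\ref{lem:slack} permits because $e_t$ is increasing. Lemma~\ref{lem:travel} then gives \eqref{eq:rate}.

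For (b), define $H(v)=\sum_n\max_{m\in Z_n}v_m$ for $v\ge0$, and let $U_\theta=\{m:v_m>\theta\}$. For every $y\in\mathcal C$,
\begin{equation}\label{eq:layer}
v^\top y=\int_0^\infty y(U_\theta)\,d\theta\le\int_0^\infty|\Gamma(U_\theta)|\,d\theta=H(v).
\end{equation}
Conversely, \eqref{eq:s2} and then \eqref{eq:s1} give
\begin{equation}\label{eq:near}
u(t)^\top x(t)\ge\sum_nu_{a_n(t)}(t)-O(e_t)\ge H(u(t))-O(e_t).
\end{equation}

Put $u^\star_m=(1-y^\star_m)/\omega_m$. Since $x(t)\in\mathcal C$, the optimality condition for \eqref{eq:ystar} gives $u^{\star\top}(x(t)-y^\star)\le0$. The vector $d(t)=u(t)-(t-1)u^\star$ has increments $(y^\star_m-x_m(t))/\omega_m$. So in step $t$ the quantity $\frac12\sum_m\omega_md_m(t)^2$ increases by at most
\[
u(t)^\top(y^\star-x(t))+(t-1)\,u^{\star\top}(x(t)-y^\star)+\frac M{2\gamma}.
\]
By \eqref{eq:layer} and \eqref{eq:near}, this is at most $O(e_t)$. Hence $\|d(T)\|=O(\sqrt{Te_T})=o(T)$. The average of $x(t)$ therefore converges to $y^\star$, and by Lemma~\ref{lem:travel} so does the average reward.

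Finally, $u(t)/t\to u^\star$. Dividing \eqref{eq:near} by $t$ and averaging gives $u^{\star\top}y^\star\ge H(u^\star)$, so \eqref{eq:layer} is an equality for $(v,y)=(u^\star,y^\star)$. If $u^\star=0$, the last claim of (b) is immediate. Otherwise the set $U$ on which $u^\star$ is largest satisfies $y^\star(U)=|\Gamma(U)|$. Every $y\in\mathcal C$ then has $y_m\le y^\star_m$ for some $m\in U$, so its worst ratio is at least $\|u^\star\|_\infty$. \hfill$\square$

\section{Objectives and Non-Invariant Zones}\label{sec:ext}
We now replace Assumption~\ref{as:reach} by a model in which an agent may hold a zone only part of the time. Agent $n$ also earns a local reward $r^n_0(S^n_t)\in[0,1]$, which can represent saved energy.

\begin{assumption}[Modes]\label{as:modes}
The law of each agent's next state, given the history, depends only on its own state and action. Each agent has finitely many stationary local policies, called \emph{modes}. Mode $j$ of agent $n$ has a zone $m(j)\in Z_n\cup\{0\}$. The agent knows the long-run averages $f_j$ and $q_j$ of $r^n_0$ and of the indicator of $\mathcal S_{m(j)}$ under this mode, and the two Poisson equations have bounded solutions. Each agent has an \emph{idle} mode, with $m(j)=0$, $\mathcal S_0=\emptyset$ and no beacon.
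\end{assumption}

The condition on the Poisson equations holds for finite unichain policies. An agent's home is now the zone of its current mode. When stationed, it runs that mode, and its beacon carries the number $q_j$. We require Assumption~\ref{as:contact} to hold for some probing policies $\pi^n_m$.

For a profile $\mathbf j=(j_1,\dots,j_N)$ of modes, let $F(\mathbf j)=\sum_nf_{j_n}$. Let $y_m(\mathbf j)$ be the largest $q_{j_n}$ with $m(j_n)=m$, or zero if there is none. The profile is \emph{exclusive} if its nonzero zones are distinct. Our benchmark is the linear program
\begin{equation}\label{eq:lp}
P^\star=\max_\nu\big\{\mathbb E_\nu F(\mathbf j):\ \mathbb E_\nu\,y(\mathbf j)\ge c\big\}
\end{equation}
over distributions $\nu$ on exclusive profiles.

The speed at which an occupied zone's multiplier falls now depends on the occupant, so fixed step sizes cannot equalize these speeds. We instead introduce a second multiplier $\mu_m$, which acts as a rent. It rises at a common rate in all occupied zones and falls much faster in vacant ones. Let
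\[
K_t=t^{1/16},\qquad V_t=t^{15/16}.
\]
Starting from zero, agent $n$ updates, for each $m\in Z_n$,
\begin{equation}\label{eq:two}
\begin{aligned}
\lambda^n_m(t+1)&=[\lambda^n_m(t)+c_m-\hat y^n_m(t)]_+,\\
\mu^n_m(t+1)&=[\mu^n_m(t)+K_t-\hat v^n_m(t)]_+ .
\end{aligned}
\end{equation}
Both estimates are zero unless a probe of $m$, begun at $s$, ends at step $t$. A vacant report then sets $\hat v^n_m(t)=K_s^2/\rho_s$. An occupied report sets $\hat y^n_m(t)=q/\rho_s$, where $q$ is the first rate received, or the agent's own rate if $m$ is its home.

The \emph{score} of mode $j$ is
\begin{equation}\label{eq:score}
\sigma^n_j(t)=V_tf_j+\lambda^n_{m(j)}(t)\,q_j-\mu^n_{m(j)}(t),
\end{equation}
with $\lambda^n_0=\mu^n_0=0$. The initial mode is arbitrary. After each of its probes, the agent adopts the mode with the largest updated score among its idle modes, the modes of its home and, if the report was vacant, the modes of the probed zone.

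\begin{theorem}\label{thm:general}
Let Assumptions~\ref{as:contact} and~\ref{as:modes} hold, and let \eqref{eq:lp} be feasible. Under \eqref{eq:two} and \eqref{eq:score}, with probability one,
\begin{align*}
\frac1T\sum_{t=1}^Tr_m(S_t)&\ge c_m-O(T^{-1/32})\quad\text{for all }m,\\
\frac1T\sum_{t=1}^T\sum_nr^n_0(S^n_t)&\ge P^\star-O(T^{-1/32}).
\end{align*}
\end{theorem}
\begin{proof} See Appendix~\ref{app:general}. \end{proof}

Strict feasibility is not required. In particular, take independently moving agents whose policies in Assumption~\ref{as:reach} are stationary, and set $r_0^n=0$. These policies are modes with $q_j=1$, and any of them run without a beacon is an idle mode. Theorem~\ref{thm:general} then gives feasibility on all of $\mathcal C$, including thresholds equal to one. When $q_j<1$, a schedule that puts several agents in one zone may do better than \eqref{eq:lp}, and we make no claim about such schedules.

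\section{Conclusion}\label{sec:conc}
For disjoint zones that can be reached and held, and thresholds below one, agents trained in isolation meet every feasible specification using private multipliers and the detection of occupied zones. A second multiplier extends the result to objectives and intermittent coverage, relative to exclusive schedules. The guarantees are asymptotic. They use unbounded counters and a vanishing probing rate, and we have neither optimized the exponents nor tested the algorithms numerically. Bounded-memory versions and the full capacity region for overlapping zones are not addressed here.

\appendices
\section{Proof of Proposition~\ref{prop:half}}\label{app:half}
The first claim follows from the usual bound for submodular games \cite{vetta}. Let $a=a(\lambda)$ and let $a'$ be any assignment. If $a'_n$ is a zone that is vacant under $a$, then $\lambda_{a'_n}$ is at most the value lost by removing agent $n$ from $a$. These losses sum to at most $\lambda^\top x(a)$. Hence $\lambda^\top x(a')\le2\lambda^\top x(a)$, and so $\lambda^\top(c-x(a))\le0$ for $c\in\frac12\mathcal C$. It follows that $\|\lambda_k\|^2\le\|\lambda_0\|^2+Mk$. The cumulative deficit is at most $\lambda_k-\lambda_0=o(k)$.

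For the second claim we use a rotating family of maximal matchings, as in lower bounds for greedy scheduling \cite{joo}. We may assume $\kappa<1$. Choose $d\ge2$ with $d/L<\kappa$, where $L=2d-1$. The zones are the $d$-subsets of $\mathbb Z_L$ and the agents are its $(d-1)$-subsets. An agent can enter the zones that contain it. This bipartite graph is $d$-regular, so it has a perfect matching and $\mathcal C=[0,1]^M$. Take $c=\kappa\mathbf 1$ and $\lambda_0=L\mathbf 1$.

In round $k$, let $i=k\bmod L$. Send each agent $A$ with $i\notin A$ to the zone $A\cup\{i\}$, and leave the others idle. The covered zones are exactly those containing $i$, so each zone has average coverage $d/L<\kappa$. A multiplier gains $\kappa L-d>0$ per period and loses less than one per round. The projection in \eqref{eq:ideal} is therefore never active.

An idle agent cannot improve the value, since all its zones are covered. An active agent $A$ could move to $A\cup\{i'\}$ with $i'\ne i$. But before round $k$ the residue $i$ has occurred no more often than $i'$, so $\lambda_{A\cup\{i\}}\ge\lambda_{A\cup\{i'\}}$. The assignment is thus agent-by-agent optimal for $\lambda_k$.

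The points $\lambda_k$ are distinct, because their coordinate sums increase. So these assignments define a policy on the trajectory. Elsewhere, let $a(\lambda)$ be any maximizer of $\lambda^\top x(a)$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:cont}}\label{app:cont}
\emph{Upper bound.} Take zones $0,\dots,N$ and $Z_n=\{n-1,n\}$. Any $N$ of the zones can be covered at once, so $\frac N{N+1}\mathbf 1\in\mathcal C$. The Gale--Nikaido--Debreu lemma \cite{debreu} states that if $g$ is continuous on the simplex and $\lambda^\top g(\lambda)\ge0$ everywhere, then $g(\lambda)\ge0$ for some $\lambda$. A continuous policy certifying $\kappa>\frac34(1+\frac1N)$ would thus give a point $z$ with $\Phi_m(z)>3/4$ for all $m$.

Let $s_n=z_{n,n-1}$. Zone $0$ gives $s_1>1/2$. For $0<n<N$, zone $n$ gives $s_n(1-s_{n+1})<1/4$, so $s_n>1/2$ implies $s_{n+1}>1/2$. Then $\Phi_N(z)\le1-s_N<1/2$, a contradiction.

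\emph{Construction.} We give a continuous variant of rounding on a forest \cite{lst}. Fix $\delta>0$, and let $y(\lambda)$ maximize $\lambda^\top y-\delta\|y\|^2$ over $\mathcal C$. This point is continuous in $\lambda$ and loses at most $\delta M$ in the linear objective.

Consider the nonnegative matrices supported on the pairs $m\in Z_n$, with row sums at most one and column sums $y$. They form a nonempty polytope whose edge directions lie in a finite set independent of $y$. A generic linear cost therefore has a unique minimizer $z^0(y)$ for every $y\in\mathcal C$. The polytope varies continuously with $y$ \cite{walkup}, so $z^0$ is continuous. Since $z^0$ is a vertex, its support is a forest.

For every forest, fix a root in each component. For $0<\theta<\delta$, set $o^\theta_{nm}=1$ if zone $m$ is the parent of agent $n$ in the forest $\{z^0_{nm}>\theta\}$, and zero otherwise. Define
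\[
z=\frac34z^0+\frac1{4\delta}\int_0^\delta o^\theta\,d\theta .
\]
This matrix has row sums at most one. It is continuous in $z^0$, since a small change of $z^0$ alters the forest only for a set of $\theta$ of small measure.

Fix a zone $m$. Suppose that $d$ agents have $z^0_{nm}\ge\delta$, and that their entries sum to $y'\ge y_m-N\delta$. If $d\ge1$, then in each of the forests at least $d-1$ of them are children of $m$. The AM--GM inequality gives
\[
1-\Phi_m(z)\le\Big(1-\frac{3y'+d-1}{4d}\Big)^d\le1-\frac34y'.
\]
By convexity, it suffices to check the last inequality at $y'=0$, where it is clear, and at $y'=1$. There the middle term equals $1/4$ for $d\le2$, and it is at most $(3/4)^3e^{-2/3}<1/4$ for $d\ge3$.

Thus $\Phi_m(z)\ge\frac34(y_m-N\delta)$, which is also true if $d=0$. Since $\max_{c\in\mathcal C}\lambda^\top c\ge1/M$ on the simplex, a small enough $\delta$ certifies any given $\kappa<3/4$. \hfill$\square$

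\section{Proof of Proposition~\ref{prop:probe}}\label{app:probe}
The probability that a coin succeeds at step $t$ and another succeeds in $[t,t+\ell_t]$ is at most
\[
(NM)^2(\ell_t+1)\rho_t^2\le\frac{2(NM)^2}{t\ell_t}.
\]
This is summable. By the Borel--Cantelli lemma, eventually every success starts a probe and the probes are disjoint.

The schedule of probes depends on the coins alone, so we may condition on it. During a probe of $m$ that begins at $t$ and overlaps no other, all other agents are stationed at fixed homes. If $x_m(t)=0$, or if $m$ is the prober's home, the report is correct. Otherwise, by Assumption~\ref{as:contact}, it is wrong with probability at most $(1-p)^{\lfloor\ell_t/w\rfloor}$. This is summable, which proves (i).

For large $t$, the probability that an agent has no success in $[t-t^{2/3},t-\ell_t)$ is at most $\exp(-t^{1/6}/(2\ell_t))$. This is also summable, which proves (ii).

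The variables $(\xi^n_m(s)/\rho_s-1)g(s)$ are martingale differences with variance at most $s^{2b}/\rho_s$, and $\sum_s1/(\rho_se_s^2)<\infty$. The martingale convergence theorem and Kronecker's lemma give
\[
\sum_{s<t}\Big(\frac{\xi^n_m(s)}{\rho_s}-1\Big)g(s)=o(t^be_t)\quad\text{a.s.}
\]
By (i), the successes of $\xi^n_m$ before $t$ differ from $P^n_m(t)$ by finitely many early times and at most one unfinished probe. These contribute $O(t^b/\rho_t)$, and \eqref{eq:est} follows. \hfill$\square$

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
Let $\mathbf j(t)$ be the profile at time $t$, and write $F(t)$ and $y(t)$ for its values. As before, $x_m(t)$ indicates that $m$ is someone's home. Put $\Delta_t=t^{1/8}e_t$, and note that $\Delta_t=O(V_t)$.

\emph{Step 1: the profile becomes exclusive.} An agent's rent for its home never falls. If it kept a home $m\ne0$ from $t_0$ on, that rent would grow like $t^{17/16}$, while the other terms of \eqref{eq:score} sum to at most $2t$. An idle mode would eventually have a larger score. So every agent eventually leaves the zone it held at $t_0$. After $t_0$, agents enter only vacant zones, one at a time. Hence $\mathbf j(t)$ is exclusive for all large $t$, and all but finitely many reported rates equal $y_m(s)$.

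Define, starting from zero,
\begin{align*}
\lambda_m(t+1)&=[\lambda_m(t)+c_m-y_m(t)]_+,\\
\mu_m(t+1)&=[\mu_m(t)+K_t-K_t^2(1-x_m(t))]_+ .
\end{align*}
The value of such a recursion is the largest sum of its inputs over a final, possibly empty, time interval. Applying \eqref{eq:est} with $g=y_m$ and with $g=K^2(1-x_m)$ therefore gives
\begin{equation}\label{eq:close}
|\lambda^n_m(t)-\lambda_m(t)|+|\mu^n_m(t)-\mu_m(t)|=O(\Delta_t).
\end{equation}

\emph{Step 2: slackness.} Let $\sigma_n(t)$ be the score of the current mode of agent $n$. In step $\tau$ it falls by at most $K_\tau+\sum_m\hat y^n_m(\tau)$, and a change of mode cannot lower it. By \eqref{eq:est}, for all $s\le t$,
\begin{equation}\label{eq:fall}
\sigma_n(t)\ge\sigma_n(s)-\sum_{\tau=s}^{t-1}K_\tau-M(t-s)-O(\Delta_t).
\end{equation}

Fix a mode $j$ with zone $m\ne0$. Let $s\le t$ be the last time that directly follows a vacant report on $m$ by agent $n$, or $s=1$ if there is none. In both cases $\sigma_n(s)\ge\sigma^n_j(s)-1$. Between $s$ and $t$, the rent $\mu^n_m$ increases by exactly $K_\tau$ in step $\tau$, while $V_\tau$ and $\lambda^n_m$ increase by at most one. Therefore
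\begin{gather*}
\sigma^n_j(t)\le\sigma^n_j(s)+2(t-s)-\sum_{\tau=s}^{t-1}K_\tau,\\
\mu^n_m(t)\ge\sum_{\tau=s}^{t-1}K_\tau\ge\frac{(t-s)K_t}2 .
\end{gather*}
When we subtract the first inequality from \eqref{eq:fall}, the sums of $K_\tau$ cancel. The second inequality then bounds $t-s$, and we obtain
\begin{equation}\label{eq:cs}
\sigma_n(t)\ge\sigma^n_j(t)-\frac{2M+4}{K_t}\,\mu^n_{m(j)}(t)-O(\Delta_t).
\end{equation}
This also holds for an idle mode $j$. To see it, apply \eqref{eq:fall} from the end of the agent's last probe, for which $t-s=O(t^{2/3})$ by Proposition~\ref{prop:probe}(ii).

Let $W_t(\mathbf j)=V_tF(\mathbf j)+\lambda(t)^\top y(\mathbf j)$. Let $R_t=\max_{\mathbf j}W_t(\mathbf j)-W_t(\mathbf j(t))$, where the maximum is over exclusive profiles. Sum \eqref{eq:cs} over the modes of a maximizer and use \eqref{eq:close}. The maximizer pays each rent at most once, and for large $t$ the current profile pays $\mu(t)^\top x(t)$. Hence
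\begin{equation}\label{eq:gap}
R_t\le\mu(t)^\top(\mathbf 1-x(t))+\frac{2M+4}{K_t}\|\mu(t)\|_1+O(\Delta_t).
\end{equation}

\emph{Step 3: vacant zones rarely have a large rent.} Let $\Lambda_T=\max_{t\le T+1}\|\lambda(t)\|$. By \eqref{eq:cs} for an idle mode, $\sigma_n(t)\ge-O(\Delta_t)$. So an occupied zone has $\mu_m(t)\le V_t+\lambda_m(t)+O(\Delta_t)$. Rents grow by at most $K_t$ per step and do not grow in vacant zones. It follows that
\[
\mu_m(t)\le\Lambda_T+O(V_T)\quad\text{for all }t\le T.
\]

Let $I_t$ indicate that $x_m(t)=0$ and $\mu_m(t)\ge K_t^2$. At such a step the projection is inactive, so for every $T$,
\[
0\le\mu_m(T+1)\le\sum_{t\le T}\big(K_t-I_tK_t^2\big).
\]
Summation by parts against the decreasing weights $K_t^{-2}$ gives $\sum_{t\le T}I_t\le\sum_{t\le T}K_t^{-1}=O(T^{15/16})$. At all other vacant steps, $\mu_m(t)<K_t^2$. Substituting these bounds in \eqref{eq:gap} gives
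\begin{equation}\label{eq:regret}
\sum_{t\le T}R_t\le O\big(T^{15/16}\Lambda_T+T\Delta_T\big).
\end{equation}

\emph{Step 4: drift plus penalty.} Averaging $W_t$ under an optimal distribution for \eqref{eq:lp} shows that
\[
R_t\ge V_t(P^\star-F(t))+\lambda(t)^\top(c-y(t)).
\]
In step $t$, $\frac12\|\lambda\|^2$ increases by at most $\lambda(t)^\top(c-y(t))+M/2$. Together with \eqref{eq:regret}, this gives
\begin{multline}\label{eq:dpp}
\tfrac12\|\lambda(T+1)\|^2+\sum_{t\le T}V_t\big(P^\star-F(t)\big)\\
\le O\big(T^{15/16}\Lambda_T+T\Delta_T\big).
\end{multline}
The sum is at least $-NTV_T$, and the right side increases with $T$. Hence $\Lambda_T^2=O(T^{15/16}\Lambda_T+T^{31/16})$, so $\Lambda_T=O(T^{31/32})$. Consequently,
\[
\sum_{t\le T}\big(c_m-y_m(t)\big)\le\lambda_m(T+1)=O(T^{31/32}).
\]
Returning to \eqref{eq:dpp}, we find $\sum_{t\le T}V_t(P^\star-F(t))\le O(T^{61/32})$ for all $T$. Summation by parts against the decreasing weights $1/V_t$ gives $\sum_{t\le T}(P^\star-F(t))\le O(T^{31/32})$.

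\emph{Step 5: actual rewards.} As in Lemma~\ref{lem:travel}, probes occupy $O(T^{3/4})$ of the first $T$ steps. Between probes, an agent runs a single mode. On each such stretch, the Poisson equations express the difference between its actual and nominal rewards as a bounded boundary term plus a sum of bounded martingale differences. The total difference is therefore $O(T^{3/4})$ almost surely. For large $t$ each occupied zone has a single holder, and $r_m(S_t)$ is at least the indicator that this holder is in $\mathcal S_m$. The bounds of Step 4 thus hold for the actual rewards. \hfill$\square$

\end{document}
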